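# Symmetry Breaking by a Vanishing Fraction of Designed Agents in the Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a departure from a uniform attribution of strategies can destroy the stationarity of the history distribution in the minority game. The game has real histories of length $m$, two strategies per agent, one point per correct forecast and coin tosses at ties. To $N\ge 2^m$ agents with random strategies we add $O(N2^{-m/2}+\sqrt{Nm})$ designed agents. They obey the usual rules, and their strategies depend on the initial history but not on the strategies of the others. With probability tending to one as $m\to\infty$, the game then follows a prescribed cycle of histories for ever, apart from a vanishing fraction of steps. If $\alpha=2^m/N$ is below an absolute constant, the same population is efficient by the static criterion, and its history distribution is stationary when histories are drawn at random. In this range of $\alpha$, with high probability, more than $N2^{-m/2}/5$ added agents are needed to lock the game on a cycle of distinct histories. The construction is therefore optimal up to a constant factor when also $N\ge m2^m$.

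## 1 Introduction

In the minority game of Challet and Zhang [1], an odd number of agents repeatedly choose one of two sides, and the less populated side wins. The last $m$ winning sides form the history, and a strategy assigns a side to each of the $P=2^m$ histories. Here every agent owns two strategies. A strategy receives a virtual point whenever it forecasts the winner. An agent uses the strategy with more virtual points, and tosses a coin if they are tied.

With $N$ agents holding uniformly random strategies, simulations show an efficient phase when $\alpha=P/N$ is small and an inefficient phase when it is large [2]. Cavagna [3] found much the same behaviour when the history is drawn at random at each step. For such random histories and a linear payoff, Challet, Marsili and Zecchina [4] located the transition at $\alpha_c\simeq0.337$ by a static criterion, which involves only the table of strategies. Challet and Marsili [5] concluded that real and random histories agree in the efficient phase. Differences in periodicity and variance were later observed there [6].

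D'Hulst and Rodgers [7] described the transition through the history distribution $D(x)$. This is the fraction of histories after which one side has won $x$ more times than the other. Their simulations show it concentrated on $x=0,1$ at low $\alpha$ and non-stationary above $\alpha_c$. They also reported that the symmetry between the sides is broken for a few histories before the transition, and argued that the departure from uniformity in the attribution of strategies matters even in the efficient phase.

The exact results known to us concern uniform populations. Wawrzyniak and Wiślicki [8] obtained bounded scores when the agents far outnumber the $2^P$ strategies. Acosta, Caridi, Guala and Marenco [9] proved that $x\le1$ at all times when every possible agent is present once. Added agents have been studied as non-adaptive producers, who bias the table itself [10], and as pinned agents in a network version of the game [11].

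Our purpose is to find how far the two observations of Ref. [7] can be pushed. Section 2 measures the departure from uniformity, and shows that with random histories it must exceed a fixed constant to destroy stationarity. Section 3 shows that with real histories a departure of order $2^{-m/2}$ can do so, however small $\alpha$ is. Section 4 gives a lower bound on the number of agents such an example needs. The mechanism is related to the failure of sign descent on non-smooth convex functions [12], and to the observation that switching agents can do worse than their own strategies [13].

## 2 The departure from uniformity

We label the sides $\pm1$. Let agent $i$ own the strategies $a_i,a_i'\in\{\pm1\}^P$ and, as in Ref. [4], put
$$\omega_i=(a_i+a_i')/2,\qquad \xi_i=(a_i-a_i')/2 .$$
An agent is *uniform* if its two strategies are drawn uniformly, independently of each other and of everything else. We write $\|\cdot\|$ for the Euclidean norm, and $C,c$ for positive absolute constants.

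Let $h(t)$ be the history and $b(t)$ the winning side at step $t=0,1,\dots$ Let $y_h(t)$ be the sum of the winning sides over the steps before $t$ that had history $h$. Then $x_h=|y_h|$, and the history distribution is
$$D(x,t)=P^{-1}\#\{h:|y_h(t)|=x\}.$$
Its mean is $\|y(t)\|_1/P$.

A strategy $a$ has $(t+\langle a,y(t)\rangle)/2$ virtual points, so $a_i$ leads $a_i'$ by $U_i(t)=\langle\xi_i,y(t)\rangle$. At history $h$, agent $i$ plays $\omega_i(h)+\sigma_i\xi_i(h)$. Here $\sigma_i$ is the sign of $U_i$, or a fresh fair sign if $U_i=0$. If $A(t)$ is the sum of the actions, then $b(t)=-\operatorname{sgn}A(t)$. We use the convention $\operatorname{sgn}0=0$.

For a population of $M$ agents, the total score of the active strategies is
$$F(y)=\sum_{i=1}^M\max(\langle a_i,y\rangle,\langle a_i',y\rangle)=\sum_{i=1}^M\big(\langle\omega_i,y\rangle+|\langle\xi_i,y\rangle|\big).\tag{1}$$
A uniform agent contributes $f(y)=\mathbb E|\langle\xi,y\rangle|\le\|y\|$ on average. We define the departure from uniformity as
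$$\Delta=\sup_{\|y\|=1}|F(y)/M-f(y)|.\tag{2}$$

If $y\in\{0,\pm1\}^P$ has $k$ non-zero entries, a strategy of rank $r$ in the sense of Ref. [7] has $\langle a,y\rangle=k-2r$. Hence $F-Mf=-2\sum_r r(N_r-N_r^{(0)})$, where $N_r$ counts the agents on rank $r$ and $N_r^{(0)}$ is its uniform average. So $\Delta$ controls the error in the mean rank for all rankings at once.

The static criterion of Ref. [4] calls a population efficient if $\sum_i(\omega_i+\mu_i\xi_i)=0$ for some $\mu\in[-1,1]^M$. These sums form a convex set with support function $F$. The criterion therefore holds exactly when $F\ge0$ everywhere.

**Lemma 1.** *Let $y\neq0$, and let $y_J$ equal $y$ on a set $J$ of histories and vanish elsewhere. Then*
$$f(y)-f(y-y_J)\ge\frac{\|y_J\|^2}{10\|y\|}.$$
*In particular $f(y)\ge\|y\|/10$, and the static criterion holds if $\Delta\le1/10$.*

*Proof.* Take $\|y\|=1$. Since $|u|=\frac2\pi\int_0^\infty(1-\cos\theta u)\theta^{-2}d\theta$, the left side equals
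$$\frac2\pi\int_0^\infty\prod_{h\notin J}\cos^2\frac{\theta y_h}2\,\Big(1-\prod_{h\in J}\cos^2\frac{\theta y_h}2\Big)\frac{d\theta}{\theta^2}.$$
The integrand is non-negative. For $\theta\le1$ the first product is at least $3/4$, and the bracket is at least $1-e^{-\theta^2\|y_J\|^2/4}\ge\frac7{32}\theta^2\|y_J\|^2$. Finally, $21/(64\pi)>1/10$. ∎

The symmetrization and contraction inequalities [14] give, for independent random vectors $\xi_1,\dots,\xi_n\in[-1,1]^P$,
$$\mathbb E\sup_{\|y\|=1}\Big|\sum_j\big(|\langle\xi_j,y\rangle|-\mathbb E|\langle\xi_j,y\rangle|\big)\Big|\le4\,\mathbb E\Big\|\sum_j\epsilon_j\xi_j\Big\|\le4\sqrt{nP},\tag{3}$$
where the $\epsilon_j$ are independent fair signs.

**Lemma 2.** *A population of $N\ge P$ uniform agents has $\Delta\le6\sqrt\alpha$ with probability at least $1-C/P$.*

*Proof.* Put $Z=N\Delta$. Eq. (3) and $\mathbb E\|\sum_i\omega_i\|\le\sqrt{NP}$ give $\mathbb EZ\le5\sqrt{NP}$.

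Let $Z^{(i)}$ be the value of $Z$ after agent $i$ is redrawn. The Efron–Stein inequality [14] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})_+^2$. Now $Z-Z^{(i)}$ is at most the absolute change in the $i$-th term of Eq. (1), evaluated at a unit vector attaining $Z$. It follows that $\operatorname{Var}Z\le2\mathbb E\|\mathsf T\|_{\rm op}^2+4N$, where $\mathsf T$ is the $2N\times P$ table of strategies. A matrix of independent fair signs of this size has $\mathbb E\|\mathsf T\|_{\rm op}^2\le C(N+P)$ [15]. Chebyshev's inequality completes the proof. ∎

The balance equations of Ref. [7] treat all histories as equally likely at each step. When this is imposed on the game, a small $\Delta$ guarantees stationarity.

**Proposition 1.** *Fix a population with $\Delta\le1/200$, and draw the histories independently and uniformly. For every $T\geq 1$, the average $\bar D_T(x)=T^{-1}\sum_{t<T}\mathbb ED(x,t)$ satisfies*
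$$\sum_{x\ge2}x^2\bar D_T(x)\le200\Delta.\tag{4}$$
*The time-averaged law of $y(t)$ converges to a stationary probability distribution, whose history distribution obeys the same bound.*

*Proof.* Toss the coins before drawing the history, and let $\mathbf A\in\mathbb Z^P$ be the sum of the active strategies. The unbalanced histories whose selection would increase $x_h$ form the set $J=\{h:y_h\mathbf A_h<0\}$. We have
$$F(y-y_J)\ge\langle\mathbf A,y-y_J\rangle\ge\langle\mathbf A,y\rangle=F(y).$$
Hence $f(y)-f(y-y_J)\le2\Delta\|y\|$, and Lemma 1 gives
$$\|y_J\|^2\le20\Delta\|y\|^2.\tag{5}$$

Let $\rho_x$ be the expected fraction of the first $T$ steps at which the selected history goes from $x$ to $x+1$. The selection is uniform, so Eq. (5) gives $\sum x^2\rho_x\le20\Delta\sum x^2\bar D_T(x)$. Each move from $x$ to $x-1$ is matched by an earlier move from $x-1$ to $x$, so $\bar D_T(x)\le\rho_x+\rho_{x-1}$ for $x\geq 1$. The left side $R$ of Eq. (4) thus obeys
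$$R\le\sum_{x\ge1}\big(x^2+(x+1)^2\big)\rho_x\le5\sum_x x^2\rho_x\le100\Delta(1+R),$$
which proves Eq. (4).

The time-averaged laws of a countable Markov chain converge pointwise. Eq. (4) makes them tight, so their limit is a stationary probability distribution. Fatou's lemma carries the bound to the limit. ∎

## 3 Locking before the transition

From now on the histories are real. A *cycle* of length $k$ is a cyclic sequence of distinct histories $g_1,\dots,g_k$, with sides $w(g_j)$ such that the winner $w(g_j)$ leads from $g_j$ to $g_{j+1}$. We put $w=0$ on the other histories.

Let $\nu(t)$ count the steps $t'<t$ with $b(t')\ne w(h(t'))$. We say that the game *locks* on the cycle if
$$\limsup_{t\to\infty}\ \nu(t)/t\le1/(4P^2).\tag{6}$$

**Lemma 3.** *We have $\|y(t)-tw/k\|_1\le3k(\nu(t)+1)$. If $3k^2(\nu(t)+1)<t$, then every agent with $\langle\xi_i,w\rangle\neq0$ has $\sigma_i=\operatorname{sgn}\langle\xi_i,w\rangle$ at step $t$.*

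*Proof.* The steps along the cycle form at most $\nu+1$ runs. A complete lap adds exactly $w$ to $y$. An incomplete lap of $j$ steps differs from $jw/k$ by $2j(1-j/k)\le k/2$ in $\ell_1$ norm. Each of the other $\nu$ steps differs from $w/k$ by at most 2. This proves the first claim. The second follows because $|\langle\xi_i,w\rangle|\ge1$ and $\|\xi_i\|_\infty\le1$. ∎

In a locked game, $\|y(t)\|_1\ge(1-1/P)t$ for all large $t$. Nearly every step then increases $x$, and the mean of the history distribution grows at nearly the largest possible speed.

A *de Bruijn rule* of order $m-2$ is a map $\phi:\{\pm1\}^{m-2}\to\{\pm1\}$ such that $u\mapsto(u_2,\dots,u_{m-2},\phi(u))$ permutes all $L=P/4$ words in a single cycle. Such rules exist for every order [16]. The windows of length $m$ in the periodic sequence generated by $\phi$ form a cycle $\Gamma$ of length $L$.

**Theorem 1.** *Let $m\ge5$ and let $N$ be odd. Fix an initial history, a de Bruijn rule $\phi$ of order $m-2$, and an integer*
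$$n\ge32N/\sqrt P+24\sqrt{Nm}+1024\,m.\tag{7}$$
*There is a set of $6n$ agents, depending only on $m$, $n$, $\phi$ and the initial history, with the following properties.*

*(a) Their contribution to $F(y)$ is at most $(55n+16\sqrt{nP})\|y\|$ in absolute value, for every $y$.*

*(b) Let them play with $N$ uniform agents. With probability at least $1-1/P$ over the strategies and the coins,*
$$\nu(t)\le2+3te^{-n/512}\quad\text{for all }t,$$
*where $\nu$ refers to $\Gamma$, and the game locks on $\Gamma$.*

Producers who always oppose $\Gamma$ could impose it by making $F(w)$ negative, that is, by moving the population across the static transition. The point of (a) is that these agents hardly change $F$. With the smallest $n$ and $N\ge P$, they change it by $o(N)\|y\|$ as $m\to\infty$.

The idea is to give each added agent a lead $U$ that runs through a fixed sequence of zeros and ones along $\Gamma$. When $U=1$ the lead can only fall, so if the two strategies disagree, the active one is about to lose. When $U=0$ the agent tosses a coin. A group of such agents thus tends to choose the side that $\Gamma$ wants to lose, and so makes it lose.

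The coins will occasionally give the wrong winner. We must therefore also arrange for the game to return to $\Gamma$ with every lead restored.

### The histories

For $h=(h_1,\dots,h_m)$, with $h_m$ the latest winner, call $v(h)=\phi(h_3,\dots,h_m)$ the prescribed side. Let $h^+$ be the next history if $v(h)$ wins, and $h^-$ the next history otherwise. The *vote* of an agent is $v(h)$ times its action. The prescribed side wins exactly when the total vote is negative.

The *type* $\epsilon_1\epsilon_2\in\{00,01,10,11\}$ of $h$ records whether $h_{m-1}$ and $h_m$ violate $\phi$, each being compared with $\phi$ of the $m-2$ letters before it. Then $h^+$ has type $\epsilon_20$ and $h^-$ has type $\epsilon_21$. The histories of type $00$ form $\Gamma$, and $w=v$ on $\Gamma$.

A history is determined by its type and its first $m-2$ letters. Both maps $u\mapsto(u_2,\dots,u_{m-2},\pm\phi(u))$ are permutations. Hence $h\mapsto h^+$ and $h\mapsto h^-$ map each type bijectively onto a type.

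After a wrong winner at $g\in\Gamma$, the prescribed sides lead through $g^-$ and $g^{-+}$ to $g^*=g^{-++}\in\Gamma$. We call $\{g,g^-,g^{-+}\}$ the *block* of $g$. The blocks partition the histories of types $00$, $01$ and $10$. Both $g\mapsto g^+$ and $g\mapsto g^*$ are permutations of $\Gamma$.

### The added agents

Take bits $z_g\in\{0,1\}$ for $g\in\Gamma$, and define $\zeta$ on each block by
$$\zeta(g)=z_g,\qquad\zeta(g^-)=2z_g-z_{g^+},$$
$$\zeta(g^{-+})=\begin{cases}0&\text{if }\zeta(g^-)=-1,\ z_{g^*}=1,\\ 1&\text{if }\zeta(g^-)=2,\ z_{g^*}=0,\\ \zeta(g^-)&\text{otherwise.}\end{cases}\tag{8}$$
For every $h$ in a block, $|\zeta(h^+)-\zeta(h)|\le1$. We may therefore set
$$\xi(h)=v(h)\big(\zeta(h^+)-\zeta(h)\big)\in\{0,\pm1\}.\tag{9}$$
On type $11$ we put $\zeta=\xi=0$. The block of $g$ uses only the bits $z_g,z_{g^+},z_{g^*}$, and each bit is used by at most three blocks.

Set to zero the bits used by the block containing $h(0)$. If $h(0)$ has type $11$, use the block containing $h(0)^+$ instead. Let all other bits be independent and fair.

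For an agent with this $\xi$, as long as wrong winners have occurred only at histories of $\Gamma$,
$$U(t)=\zeta(h(t)).\tag{10}$$
Indeed, both sides vanish at $t=0$, and also at $t=1$ if $h(0)$ has type $11$. That type does not occur later. A prescribed winner preserves Eq. (10) by Eq. (9). A wrong winner at $g\in\Gamma$ changes $U$ from $z_g$ to $z_g-(z_{g^+}-z_g)=\zeta(g^-)$.

Call a block *ordinary* if its three bits are distinct variables and none of them was set to zero. At most 9 blocks use a bit that was set to zero. We always have $g^+\ne g$. Since $g^*$ begins with the letters $4,\dots,m$ of $g$, each of the equations $g^*=g$ and $g^*=g^+$ determines $g$ from its first three letters. So at most $9+16$ blocks are not ordinary. Let $X$ consist of their histories together with $h(0)$. Then $|X|\le76$.

In an ordinary block, $\zeta(g^-)$ is uniform on $\{-1,0,1,2\}$, and each of the first two cases of Eq. (8) has probability $1/8$. This gives the following means.

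| $h$ | $g$ or $g^+$ | $g^-$ | $g^{-+}$ | $g^*$ |
|---|---|---|---|---|
| mean of $\zeta(h)$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| mean of $\lvert\zeta(h)\rvert$ | $1/2$ | $1$ | $3/4$ | $1/2$ |

In particular, $\mathbb E\xi(h)=0$ for $h\notin X$. On each ordinary block define
$$d(g)=z_g(z_{g^+}-1),\qquad d(h)=|\zeta(h^+)|-|\zeta(h)|\quad\text{for }h=g^-,g^{-+}.$$
All three variables lie in $[-1,1]$ and have mean $-1/4$.

Under Eq. (10), the part of the vote due to $\xi$ is $\sigma(\zeta(h^+)-\zeta(h))$. At $g$ it equals $d(g)$, plus a coin term if $U=0$. At $g^-$ and $g^{-+}$ it is at most $d(h)$ whatever the coin shows, because $\sigma\zeta(h)=|\zeta(h)|$. This is what makes the return to $\Gamma$ certain.

A block shares bits with at most seven blocks, itself included. Each row of the covariance matrix of $\xi$ therefore has at most 21 non-zero entries, all of modulus at most 1. As $\|\mathbb E\xi\|^2\le76$, we get $\mathbb E\langle\xi,y\rangle^2\le97\|y\|^2$, and so $\mathbb E|\langle\xi,y\rangle|\le10\|y\|$.

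Now draw $n$ independent copies $(\zeta_j,\xi_j,d_j)$. We require that
$$\sum_jd_j(h)\le-n/8\quad\text{for all $h$ in ordinary blocks},\tag{11}$$
$$\sum_j|\langle\xi_j,y\rangle|\le(10n+8\sqrt{nP})\|y\|\quad\text{for all }y.\tag{12}$$
Hoeffding's inequality [14] states that a sum of $n$ independent variables in $[-1,1]$ exceeds its mean by $\theta$ with probability at most $e^{-\theta^2/2n}$. So Eq. (11) fails with probability at most $Pe^{-n/128}<1/2$. By Eq. (3) and Markov's inequality, Eq. (12) fails with probability at most $1/2$. We fix a draw satisfying both.

The added agents are of two kinds.

- For each $j$ there are two *adaptive* agents, with $\xi=\xi_j$ and $\omega=\pm(1-|\xi_j|)$, the modulus being taken componentwise. Their $\omega$ terms cancel.
- There are $4n$ *fixed* agents, each with two identical strategies. All of them play $-v(h)$ for $h\in X$. Elsewhere half play $+1$ and half play $-1$.

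Together they contribute
$$2\sum_j|\langle\xi_j,y\rangle|-4n\sum_{h\in X}v(h)y_h$$
to $F(y)$. Since $4\sqrt{76}<35$, Eq. (12) proves part (a).

Let $W(t)$ be the sum of $v(h(t))\sigma\xi(h(t))$ over the adaptive added agents that are tied at step $t$. Under Eq. (10), the total vote of the added agents is at most
$$\begin{cases}-2n&\text{on }X,\\ -n/4+W(t)&\text{on }\Gamma\setminus X,\\ -n/4&\text{on the other histories of ordinary blocks.}\end{cases}\tag{13}$$

### The uniform agents

Put $\beta_j=\binom{2j}{j}4^{-j}$. We use the elementary bounds
$$\frac1{2\sqrt k}\le\beta_{k-1}\le\frac1{\sqrt k}\qquad(k\ge1).\tag{14}$$
We also use the Littlewood–Offord inequality of Erdős [17]. If a linear combination of independent fair signs has at least $2j$ coefficients of modulus at least $R/2$, it lies in a given half-open interval of length $R$ with probability at most $\beta_j$.

Fix $y$ and $h$. The mean vote of a uniform agent is $v(h)\mathbb E[\xi(h)\operatorname{sgn}\langle\xi,y\rangle]$, which vanishes if $y_h=0$. Suppose instead that $h\in\Gamma$ and that $|y_g|\ge|y_h|=R>0$ for all $g\in\Gamma$. The sum $V=\sum_{g\ne h}(a(g)-a'(g))y_g/2$ is symmetric, and
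$$\big|\mathbb E[\xi(h)\operatorname{sgn}\langle\xi,y\rangle]\big|=\tfrac12\Pr(-R<V\le R)\le\beta_{L-1}\le2/\sqrt P.\tag{15}$$
Put $B=4N/\sqrt P+3\sqrt{Nm}$, so that $B<n/8$. We apply Eq. (15) twice.

First, consider the deterministic trajectory in which the prescribed side always wins. At each step, either the current history is new, or it lies on $\Gamma$ and has been visited no more often than any other history of $\Gamma$. The mean vote is thus at most $2/\sqrt P$. Sample all coins in advance, and evaluate the votes that the uniform agents would cast along this trajectory. These votes are independent across agents. At any given step their sum exceeds $B$ with probability at most $e^{-9m/2}\le P^{-6}$.

Second, define
$$Y_i(h)=v(h)\big(\omega_i(h)+\xi_i(h)\operatorname{sgn}\langle\xi_i,w\rangle\big)+|\xi_i(h)|\,\mathbf 1\{\langle\xi_i,w\rangle=0\}.$$
This variable takes the values $\pm1$. It bounds the vote of agent $i$ at $h$ whenever the second claim of Lemma 3 applies. By the above with $y=w$, its mean is at most $2/\sqrt P+\beta_L\le4/\sqrt P$. So $\sum_iY_i(h)>B$ also has probability at most $P^{-6}$.

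Except with probability $3P^{-4}$, both of the following hold:

- (i) along the deterministic trajectory, the total vote of the uniform agents is at most $B$ for all $t<2P^2$;
- (ii) $\sum_iY_i(h)\le B$ for all $h$.

### The dynamics

Put $\lambda=n/512$. Then $\lambda\ge2m$, and $e^{-\lambda}\le1/(12P^2)$ because $m\ge5$. Call step $t$ *unlucky* if $W(t)>n/8$. Given the past, $W(t)$ is a sum of at most $2n$ independent fair signs, so the step is unlucky with conditional probability at most $e^{-2\lambda}$.

Let $\kappa(t)$ count the unlucky steps before $t$. Then $\exp(\lambda\kappa(t)-te^{-\lambda})$ is a non-negative supermartingale starting at 1. By the maximal inequality, the probability that it ever reaches $e^{\lambda/2}$ is at most $e^{-\lambda/2}\le e^{-m}$. Otherwise $\kappa(t)<\frac12+te^{-\lambda}/\lambda$ for all $t$. As $\kappa(t)$ is an integer and $\lambda\ge2$, this implies

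- (iii) $\kappa(t)\le te^{-\lambda}$ for all $t$.

Properties (i)–(iii) hold together with probability at least $1-3P^{-4}-e^{-m}\ge1-1/P$. Assume them. We show by induction that a wrong winner can occur only at an unlucky step whose history lies on $\Gamma$.

Suppose this is true before step $t$. Then Eqs. (10) and (13) apply at step $t$. The game reaches $\Gamma$ within two steps, and each wrong winner is followed by two steps off $\Gamma$, so
$$\nu(t)\le2+3\kappa(t).\tag{16}$$

If $t<2P^2$, then $\kappa(t)=0$ by (iii). The game has followed the deterministic trajectory, and (i) applies. If $t\ge2P^2$, then
$$3L^2(\nu(t)+1)\le\frac{9P^2}{16}\Big(\frac t{12P^2}+\frac t{2P^2}\Big)<t,$$
so Lemma 3 and (ii) apply.

In both cases the total vote of the uniform agents is at most $B<n/8$. By Eq. (13), the total vote of all agents is negative unless $h(t)\in\Gamma$ and the step is unlucky. This completes the induction.

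Eq. (16) and (iii) give the bound in part (b). Since $3e^{-\lambda}\le1/(4P^2)$, the game locks. Theorem 1 is proved. ∎

**Corollary.** *There are absolute constants $\alpha_0>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $\alpha\le\alpha_0$. Add to an odd number $N$ of uniform agents those of Theorem 1, with the smallest allowed $n$. With probability at least $1-C/P$:*

- *the population has $\Delta\le C(\sqrt\alpha+2^{-m/2})$ and satisfies the static criterion;*
- *with random histories, its history distribution is stationary in the sense of Proposition 1, and $\sum_{x\ge2}x^2D(x)\le C(\sqrt\alpha+2^{-m/2})$;*
- *with real histories, it locks on $\Gamma$.*

*Proof.* Eq. (7) gives $n/N\le C(2^{-m/2}+\sqrt\alpha)$, which is at most 1 for suitable $\alpha_0,m_0$. By Lemma 2, Theorem 1(a) and $f(y)\le\|y\|$,
$$\Delta\le6\sqrt\alpha+61n/N+16\sqrt{\alpha n/N}\le22\sqrt\alpha+61n/N.$$
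This is below $1/200$ for suitable $\alpha_0,m_0$. Now apply Lemma 1, Proposition 1 and Theorem 1(b). ∎

## 4 The number of agents needed

For the lower bound, the added agents are not restricted to strategies. They may know everything about the others and act as they please.

**Theorem 2.** *Let $N$ uniform agents play with at most $N/(5\sqrt P)$ arbitrary further agents, the total number being odd. Each statement below holds with the given probability over the uniform strategies, simultaneously for all initial histories, coin tosses and actions of the further agents.*

*(a) If $N\ge CP$, then with probability at least $1-e^{-cN}$ the game locks on no cycle.*

*(b) If $N\ge CP^2$, then with probability at least $1-e^{-cN/P}$ we have $x_h(t)\le1$ for all $h$ and $t$.*

The reason for (a) is that uniform agents make a profit on every cycle, and the further agents must pay for it. The main task is to bound the losses of those uniform agents that keep switching.

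*Proof of (a).* Fix a cycle $g_1,\dots,g_k$. For a uniform agent put $s_j=w(g_j)\xi(g_j)$ and $S_j=s_1+\dots+s_j$, with $S_0=0$. Let
$$K=\max_{l\in\mathbb Z}\#\{j\le k:S_{j-1}=l,\ s_j\ne0\}$$
be the largest number of departures of this walk from one level. Define
$$G=\langle\omega,w\rangle+|S_k|-2K\,\mathbf 1\{S_k=0\}.\tag{17}$$

The gain of an agent at a step is $b(t)$ times its action. Consider a complete lap starting at $g_1$, during which the second claim of Lemma 3 applies. We show that the gain over this lap is at least $G$.

If $S_k\ne0$, the agent uses one strategy throughout and gains exactly $G$. If $S_k=0$, its lead returns to its initial value. The change of $|U|$ at step $j$ equals $\sigma s_j$, except when $U$ leaves zero, where it is at most $\sigma s_j+2$. There are at most $K$ such steps. Hence the terms $\sigma s_j$ sum to at least $-2K$, as required.

We next bound the mean of $G$. A closed walk enters each level as often as it leaves it, so $2K\le\sum_j|s_j|$ when $S_k=0$. By exchangeability,
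$$\mathbb E|S_k|=k\,\mathbb E[s_k\operatorname{sgn}S_k]=\tfrac k2\big(\Pr(S_{k-1}=0)+\Pr(S_{k-1}=1)\big),$$
$$\mathbb E\Big[\mathbf 1\{S_k=0\}\sum_j|s_j|\Big]=\tfrac k2\Pr(S_{k-1}=1).$$
Subtracting and using Eq. (14),
$$\mathbb EG\ge\tfrac k2\beta_{k-1}\ge\sqrt k/4.\tag{18}$$

For the tail of $K$, note that $2S_j$ is a simple random walk observed at time $2j$. For $0\le r\le k$, the probability that such a walk is at zero at time $2k$ and has made at least $r$ returns is
$$q_r=\binom{2k-r}{k}2^{-(2k-r)}.$$
This classical formula [18] follows by making the first $r$ excursions positive and deleting their first steps. That is a $2^r$-to-one map onto the paths of length $2k-r$ ending at $-r$. Since $q_{r+1}/q_r=1-r/(2k-r)$, we have $q_r\le\beta_ke^{-r(r-1)/4k}$.

If $S_k=0$ and $K\ge r$, then at least $r$ of the $k$ cyclic shifts of $(s_1,\dots,s_k)$ give a walk with at least $r$ returns to zero. All shifts have the same law. Therefore, for $\sqrt k\le r\le k$,
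$$\Pr(K\ge r,\ S_k=0)\le\frac kr\,q_r\le e^{1/4}e^{-r^2/4k}.$$

The first two terms of Eq. (17) add up to the maximum of two sums of $k$ fair signs. It follows that $\Pr(|G|>\theta\sqrt k)\le Ce^{-c\theta^2}$ for all $\theta>0$, uniformly over cycles. For independent variables with such tails, the average of $N$ copies deviates from its mean by a fixed amount with probability exponentially small in $N$ [15]. By Eq. (18),
$$\Pr\Big(\sum_{i=1}^NG_i<N\sqrt k/5\Big)\le e^{-cN}.$$
A cycle is determined by $w$, so there are at most $3^P$ cycles. If $N\ge CP$, then with probability at least $1-e^{-cN}$, for a smaller $c$, we have $\sum_iG_i\ge N\sqrt k/5$ for all of them.

Suppose that on this event the game locks. By Eq. (6), the second claim of Lemma 3 applies at all large times. There are also arbitrarily late runs of $2k$ steps along the cycle, since otherwise $\liminf\nu(t)/t\ge1/(2k)$. Each such run contains a lap starting at $g_1$.

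In that lap the uniform agents gain at least $N\sqrt k/5$. The further agents lose at most $kN/(5\sqrt P)\le N\sqrt k/5$. The total gain is thus non-negative. But at every step it equals $-|A(t)|<0$, a contradiction. ∎

*Proof of (b).* This is a sampled form of the calculation made in Ref. [9] for the complete population. Let $y\in\{0,\pm1\}^P$ have $k$ non-zero entries, and let $y_h\ne0$. Put $U=\langle\xi,y\rangle$. Whatever the coin shows,
$$y_h\big(\omega(h)+\sigma\xi(h)\big)\ge y_h\omega(h)+|U|-|U-y_h\xi(h)|.$$
The right side takes the values $\pm1$, and its mean is
$$\mathbb E|S_k|-\mathbb E|S_{k-1}|=\beta_{k-1}/2\ge1/(4\sqrt P).$$
By Hoeffding's inequality, its sum over the uniform agents exceeds $N/(5\sqrt P)$ except with probability $e^{-N/800P}$.

There are at most $P3^P$ pairs $(y,h)$. For $N\ge CP^2$ the bound therefore holds for all of them with the stated probability. Then $y_hA(t)>0$ whenever $y(t)\in\{0,\pm1\}^P$ and the current history $h$ has $y_h\neq0$, so $y_h$ returns to zero. The claim follows by induction on $t$. ∎

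## 5 Conclusions

The sensitivity to the attribution of strategies noted in Ref. [7] can go as far as the loss of the efficient phase. For large $m$ and $N\ge m2^m$, the fraction of agents that must be added to lock the game is of order exactly $2^{-m/2}$. For $N\ge C4^m$, the same order is needed even to produce a single history with $x=2$. At a fixed small $\alpha$, order $\sqrt{N\log N}$ agents suffice to lock the game and order $\sqrt N$ are necessary.

At small $\alpha$ and large $m$, the added agents leave both the static criterion and the stationarity of the random-history game intact. Neither can therefore decide the phase of the real-history game, even among populations with arbitrarily small $\Delta$. With random histories, stationarity cannot fail unless $\Delta>1/200$. With real histories it can fail at $\Delta\le C2^{-m/2}$, by the Corollary with $N\ge4^m$. It cannot fail for $\Delta<2^{-m}/20$, since Eq. (5) then makes $J$ empty for every $y\in\{0,\pm1\}^P$. We have not closed the gap between these two exponents.

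Our constants are large, and the results concern large $m$ rather than the sizes simulated in Ref. [7]. For a purely uniform population at fixed small $\alpha$, Theorem 2 excludes locking. Whether it can break the symmetry in some other way with real histories is not settled here.
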